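# Rethinking Channel Hardening Over the Air: The Logarithmic Return of Scaling Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning is expected to need no power control when many clients take part, because their fading coefficients average out. This paper determines what that averaging is worth when a fading realization lasts for more than one round. We consider $N$ clients that send gradients of smooth non-convex losses over $K$ coherence blocks of $\tau$ rounds each, and we let the server run any algorithm. The analysis yields three findings.

1. *A logarithmic law.* For every non-degenerate fading distribution of finite variance, for $K\le N^{1-\epsilon}$, and for models of polynomially large dimension $d$, the minimax squared gradient norm is $\Theta(1/(K\min\{\tau,\log N\}))$. On a static channel, accuracy $\varepsilon$ therefore requires $\exp(\Theta(\varepsilon^{-2}))$ clients, even without thermal noise and with perfect channel knowledge at the server.
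2. *A dimension threshold.* For static two-state fading, the error passes from logarithmic to polynomial in $N$ at $N\approx\sqrt d$.
3. *A remedy.* Sparse random participation gives a polynomial rate in every dimension, without knowledge of the gains.

The lower bound also shows that full-batch methods need exponentially many samples in high-dimensional non-convex learning.

## I. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients [1]. In wireless networks, its uplink cost can be reduced by letting all clients send analog gradients at once [2]. The server then receives a sum in which each gradient is weighted by a fading coefficient. These weights can be equalized by power control, which needs channel state information (CSI). They can also be left uncorrected, which is known as blind transmission [3], [4].

Zhu, Das, Xie, Pappas, and Yang [5] argue that blind transmission suffices in large networks. They show that the faded aggregate concentrates as $N$ grows, a property they identify with channel hardening. From it they derive an $O(1/T)$ rate for $T$ rounds of gradient aggregation with non-convex losses, up to terms that vanish with $N$.

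Their model redraws the fading in every round, so that the current model is independent of the current channel. For stationary devices, however, one realization can last for many rounds. The model is then computed from the same coefficients that are supposed to average out, and concentration at a fixed model says nothing about it. This raises the question: *how much training can a large crowd of clients extract from one channel realization?* We show that the answer is $\Theta(\log N)$ gradient steps, whatever the server does.

Existing converses for over-the-air optimization quantify the cost of receiver noise [6], [7]. Recent work on heterogeneous fading and unequal coherence times designs particular protocols [8], [9]. The obstruction studied here remains when the receiver is noiseless.

The closest results come from learning theory. Amir, Carmon, Koren, and Livni [10] proved that dimension-free full-batch methods need $\Omega(\varepsilon^{-4})$ iterations in non-smooth convex learning. That loss is polynomial and concerns iterations. Ours is exponential and concerns the number of clients or samples. The scale $d\approx N^2$ is familiar from adaptive data analysis [11], [12], but there an adversary chooses the queries. Here the server chooses them, and the losses are smooth and fixed before the channel is drawn.

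Our construction borrows the randomly rotated chain of [13], the use of error-correcting codes in [14], and the idea that iterates can record the sample [10], [15]. Simulation of circuits by gradient steps appears in [16]. The new ingredient is a smooth loss that forces *every* algorithm to copy the channel into its iterate.

The contributions are as follows.

- We prove a lower bound of order $1/\min\{T,K\log N\}$ for all server algorithms and all non-degenerate fading distributions. Gradient descent with logarithmically many steps per block matches it.
- We show that injected noise restores a polynomial rate when $N\ge d^{1/2+\epsilon}$. The exponent $1/2$ is sharp when the fading distribution has a gap in its support.
- We show that activating about $N^{2/5}$ random clients per round beats every use of all $N$ clients by an exponential margin. We also obtain an exponential separation between full-batch and stochastic gradient methods.

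*Notations:* We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\bar x$ is the average of the entries of a vector $x$. Scalar functions act on vectors entrywise. Unless stated otherwise, $C$ is a sufficiently large constant that depends only on the fading distribution and may change between occurrences.

## II. System Model

### A. Setting

Client $n\in[N]$ holds a loss $f_n:\mathbb R^d\to\mathbb R$. The global objective is $f=\frac1N\sum_n f_n$.

**Assumption 1 (Losses).** *Each $\nabla f_n$ is $L$-Lipschitz and has norm at most $G$, and $f(0)-\inf f\le\Delta$. The constants satisfy $G^2\ge L\Delta$.*

### B. Blind Over-the-Air Model Training

Training lasts $T=K\tau$ rounds, divided into $K$ coherence blocks of $\tau$ rounds. In round $t$ of block $k$, the server broadcasts $w_t$ and receives

$$g_t=\frac1N\Big(\sum_{n=1}^N c_{n,k}\nabla f_n(w_t)+\xi_t\Big),\tag{1}$$

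where the noise vectors $\xi_t\sim\mathcal N(0,\sigma_z^2I_d)$ are independent. The case $\tau=1$ is the channel of [5], and $K=1$ is a static channel.

**Assumption 2 (Channel).** *The gains $c_{n,k}\ge0$ are i.i.d. with mean $1$ and variance $\sigma_c^2\in(0,\infty)$. The noise satisfies $d\sigma_z^2\le NG^2$.*

The last condition allows a per-client signal-to-noise ratio as low as $1/N$. We call the fading *gapped* if some open interval has probability zero while both sides of it have positive probability. Two-state blockage models are gapped, whereas Rayleigh fading is not.

The server may choose each $w_t$, and the final model $\widehat w$, by any randomized rule based on what it has received.

**Remark 1.** *This class includes momentum, adaptive step sizes, quasi-Newton methods, restarts, and noise injection. Its restriction is that all clients report at a common model. It does not include multiple local steps or client scheduling.*

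### C. Performance Metric

We study the minimax error

$$\mathcal R=\inf_{\text{server}}\ \sup_{f_1,\dots,f_N}\ \mathbb E\|\nabla f(\widehat w)\|^2 .$$

The supremum is over losses that satisfy Assumption 1, and these cannot depend on the realized gains. Choosing $\widehat w$ uniformly among the iterates recovers the time-averaged metric of [5].

## III. Analysis

We first bound $\mathcal R$ from both sides and then examine what the bounds imply for large networks. All proofs are in the Appendix.

### A. Fundamental Limit

The following is the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $N\ge CK$, and suppose that*

$$d\ge C\log N\,\log(NT)\times\begin{cases}KN^2,&\text{for gapped fading},\\ K^3N^4,&\text{for general fading}.\end{cases}\tag{2}$$

*Then*

$$\mathcal R\ \ge\ \frac{L\Delta}{C\min\{T,\ K\log N\}}.$$

*The bound holds even if $\sigma_z=0$, the server knows all gains, and each round returns the value and all derivatives of $\frac1N\sum_n c_{n,k}f_n$ at $w_t$.*

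*Proof:* See Appendix A. ∎

The hard loss is a chain of hidden directions, each of which is revealed only after the server has moved along the previous one. Fading tilts the first direction slightly, and the tilt records which clients have strong channels. The server cannot separate the tilt from the direction itself.

The next $O(\log N)$ links expand this record into a codeword of constant norm, which every client's loss can read while remaining smooth. In the last link, strong and weak clients push in different directions. The server sees only their faded combination, which does not lead to the next part of the chain.

**Remark 2.** *The number of rounds enters (2) only through $\log T$. Hence the bound can hold for exponentially many rounds.*

### B. Convergence Rate

Consider a server that starts from the origin, projects $g_t$ onto the ball of radius $G$, and takes a descent step of size $1/L$. It does so in the first $m\le\tau$ rounds of each block and idles in the others. It outputs one of the $Km$ queried models uniformly at random. A perturbation argument of the kind used in [17] gives the following bound.

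**Theorem 2.** *Under Assumptions 1 and 2, in every dimension, this server achieves*

$$\mathbb E\|\nabla f(\widehat w)\|^2\le\frac{2L\Delta}{Km}+\frac{25^m(1+\sigma_c)^2G^2}{N}.$$

*Proof:* See Appendix B. ∎

Suppose that $K\le N^{1-\epsilon}$, and take $m=\min\{\tau,\lceil\frac\epsilon7\log N\rceil\}$. Then $25^m\le25N^{\epsilon/2}$, so the second term is negligible against the first. The two theorems therefore match.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $L,G,\Delta$. If $K\le N^{1-\epsilon}$ and (2) holds, then for all large $N$,*

$$\mathcal R=\Theta\Big(\frac{L\Delta}{K\min\{\tau,\log N\}}\Big),$$

*with constants that depend only on $\epsilon$ and the fading distribution.*

### C. Effects of Scaling Up

*1) Tolerating slow fading:* In the regime of Corollary 1, the ideal rate $L\Delta/T$ is attainable if and only if $\tau=O(\log N)$. The required number of clients thus grows exponentially with the coherence time.

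*2) Training on a static channel:* For $K=1$ and $T\ge\log N$, the error is $\Theta(L\Delta/\log N)$. A dimension-free guarantee $\mathbb E\|\nabla f(\widehat w)\|^2\le\varepsilon^2$ requires $N=\exp(\Theta(L\Delta/\varepsilon^2))$. This happens although the mean squared aggregation error at every fixed model is $O(1/N)$.

*3) Outgrowing the model:* The obstruction disappears once $N$ is large compared with $\sqrt d$. The server can then add enough noise to keep the iterates from recording the channel. The proof uses the information-theoretic method of [18], [19].

**Theorem 3.** *Let Assumptions 1 and 2 hold with sub-Gaussian gains, $K=1$, and $d\le N^2$. Gradient descent with Gaussian noise added by the server achieves*

$$\mathbb E\|\nabla f(\widehat w)\|^2\le CG^2\,(d/N^2)^{1/3}$$

*in $\lceil(N^2/d)^{1/3}\rceil$ rounds.*

*Proof:* See Appendix C. ∎

**Remark 3.** *Consider static, gapped, sub-Gaussian fading with $N\le T\le N^{O(1)}$. Then $\mathcal R=O(N^{-\epsilon/3})$ when $d\le N^{2-\epsilon}$, while $\mathcal R=\Theta(1/\log N)$ once $d$ exceeds a constant multiple of $N^2\log^2N$. For Rayleigh fading, our bounds place the transition between $N\approx d^{1/4}$ and $N\approx d^{1/2}$.*

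### D. Is Power Control Necessary?

Exact channel inversion makes all gains equal and removes the obstruction. By Theorem 1, CSI used only at the receiver does not. Truncated inversion with a fixed positive outage probability does not either, because its effective gains follow a two-state distribution.

There is, however, a remedy that needs no knowledge of the gains. In each round, let every client transmit independently with probability $\pi$. An active client scales its signal by $\pi^{-1/2}$, which preserves its average power.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $K=1$, and set $\pi=N^{-3/5}$. In every dimension, gradient descent with this participation rule achieves*

$$\mathbb E\|\nabla f(\widehat w)\|^2\le CG^2N^{-2/5}$$

*in $\lceil N^{2/5}\rceil$ rounds.*

*Proof:* See Appendix D. ∎

Thus $O(\varepsilon^{-5})$ clients suffice if few of them transmit at a time, whereas exponentially many are needed if they all transmit together. A large population helps on a slow channel because it supplies clients whose gains have not yet influenced the model.

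### E. A Side Consequence for Full-Batch Learning

Draw $N$ losses independently from a distribution over $L$-smooth, $G$-Lipschitz functions. Let $f$ be the population risk, with $f(0)-\inf f\le\Delta\le G^2/L$. A *full-batch method* sees only the value and derivatives of the empirical risk, at $T$ adaptively chosen points.

**Corollary 2.** *There is an absolute constant $C$ such that, if $N\ge C$ and $d\ge CN^2\log N\log(NT)$, every full-batch method has $\mathbb E\|\nabla f(\widehat w)\|^2\ge L\Delta/(C\log N)$ on some distribution.*

*Proof:* See Appendix E. ∎

Dimension-free full-batch learning therefore needs $\exp(\Omega(\varepsilon^{-2}))$ samples. Stochastic gradient descent needs only $O(\varepsilon^{-4})$ [20].

## IV. Conclusion

We determined the minimax rate of blind over-the-air gradient aggregation under block fading for high-dimensional non-convex losses. Channel hardening supports $\Theta(\log N)$ useful steps per coherence block, and no processing at the server extends this. Polynomial rates return under exact channel inversion, under sparse participation, or when the number of clients is polynomially larger than $\sqrt d$.

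The lower bound is a worst-case statement and does not assert that typical neural networks behave like the hard instance. The exact dimension threshold for Rayleigh fading and the effect of multiple local steps remain open.

## V. Appendix

### A. Proof of Theorem 1

We construct random losses, independent of the gains, on which every server fails with probability at least $1/2$.

**Step 1: Separated gains.** Given a gain vector $c$ with $\bar c>0$ and a threshold $\vartheta$, put

$$c_n'=c_n/\bar c,\qquad s_n=\operatorname{sgn}(c_n'-\vartheta),\qquad \kappa=\frac1N\sum_n c_n'(s_n-\bar s).$$

Call $c$ *separated* if $\min_n|c_n'-\vartheta|\ge\gamma$ and $\kappa\ge\kappa_0$.

**Lemma 1.** *There are deterministic $\vartheta\in(0,C]$, $\kappa_0\ge1/C$, and $\gamma\le1$ such that all $K$ gain vectors are separated with probability at least $3/4$. Moreover, $\gamma\ge1/C$ for gapped fading, and $\gamma\ge1/(CNK)$ in general.*

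*Proof:* Choose $0\le u_1<u_2$ such that both $\mathbb P(c_{1,1}\le u_1)$ and $\mathbb P(c_{1,1}\ge u_2)$ are at least some $2\pi_0>0$. For gapped fading, choose them so that $(u_1,u_2)$ has probability zero. Let $h=(u_2-u_1)/5$.

By Chebyshev's inequality, except with probability $O(K/N)\le1/8$, every block has two properties. First, $u_1/\bar c\le u_1+h$ and $u_2/\bar c\ge u_2-h$. Second, at least $\pi_0N$ gains are at most $u_1$, and at least $\pi_0N$ are at least $u_2$.

On this event, for any $\vartheta\in[u_1+2h,u_1+3h]$ different from all $c'_n$,

$$\kappa=\frac2{N^2}\sum_{n:\,s_n=1}\ \sum_{i:\,s_i=-1}(c_n'-c_i')\ge6\pi_0^2h=:\kappa_0 .$$

In the gapped case, the margin is at least $h$. In general, a uniform $\vartheta$ in this interval falls within $\gamma$ of one of the $NK$ normalized gains with probability at most $2\gamma NK/h$. Some fixed $\vartheta$ does at least as well, so $\gamma=\min\{1,h/(16NK)\}$ suffices. ∎

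**Step 2: An encoding circuit.** Let $N'$ be the least power of two with $N'\ge N$. Let $W$ be the least power of two with $W\ge16N'^2/\gamma^2$. Then $W=O(N^2/\gamma^2)$ and $\log W\le C\log N$.

A *layer* is a map in which each output is a product of at most two distinct inputs, and each input is used by at most two outputs. An empty product equals $1$. We apply layers to vectors with entries in $[-1,1]$.

**Lemma 2.** *There are layers $\Lambda_1,\dots,\Lambda_J$, with $J\le2\log_2W$ and output widths $W_j\le W$, whose composition $\mathcal C:\{\pm1\}^N\to\{\pm1\}^W$ maps distinct inputs to words that differ in at least $W/4$ positions.*

*Proof:* Take a uniformly random binary linear map from $N$ bits to $16N'$ bits. By Hoeffding's inequality, a fixed nonzero input has output weight below $4N'$ with probability at most $e^{-2N'}$. Since $2^Ne^{-2N'}<1$, some such map has relative distance at least $1/4$.

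In sign notation, each output bit is a product of input bits. Duplicate the wires repeatedly until each input has $16N'$ copies. Compute each output from its own copies by a binary tree of depth $\log_2N'$, discarding unused copies. Then duplicate the outputs until the width is $W$. The total depth is $\log_2N'+\log_2W$. ∎

**Step 3: The losses.** Let $R\ge2$ be a constant to be fixed in Step 4, and set

$$B=8R,\qquad a=\frac1{B\sqrt W}\le\frac\gamma N .$$

Fix the following smooth maps, all with bounded first and second derivatives:

- a nondecreasing gate $\Psi$, equal to $0$ on $(-\infty,6]$ and to $1$ on $[7,\infty)$;
- a soft sign $\operatorname{sg}:\mathbb R\to[-1,1]$, equal to $\operatorname{sgn}(x)$ for $|x|\ge1/2$;
- a $1$-Lipschitz clip $\operatorname{cl}:\mathbb R\to[-2B,2B]$, equal to $x$ for $|x|\le B$;
- a radial map $\rho$, equal to the identity on the ball of radius $R$, with $\|\rho\|\le2R$, and equal to $2Rx/\|x\|$ for $\|x\|\ge 3R$.

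The derivative bounds of $\rho$ do not depend on the dimension.

The chain has $K$ *stages* of $J+2$ *links* each, hence $M=K(J+2)$ links in total. Split the model as $w=(w^1,\dots,w^M)$ with $w^\ell\in\mathbb R^D$ and $D=\lfloor d/M\rfloor$, ignoring any remaining coordinates. Condition (2) gives $D\ge CW\log(NT)$.

The *hidden coordinates* of link $\ell$ are

$$h^\ell=(U^\ell)^\top\rho(w^\ell),$$

where the $U^\ell$ are independent, uniformly random matrices with orthonormal columns. Each link has a gate variable $X$ and, for each client $n$, a drive $Y_n$. Within a stage, we number the links $j=0,\dots,J+1$ and define them as follows.

*Key link ($j=0$).* Its hidden coordinates are $(p,q,z,y)$, with $p,q\in\mathbb R$ and $z,y\in\mathbb R^N$. Set

$$\begin{aligned}
\hat s^{(0)}&=\Psi(q+5)\operatorname{sg}(z/a)+(1-\Psi(q+5))\operatorname{sg}(y/a),\\
X&=p+a^2\langle\hat s^{(0)},\operatorname{cl}(y/a)\rangle,\\
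Y_n&=B+p+q+z_n-\vartheta\bar z .
\end{aligned}$$

*Circuit links ($1\le j\le J$).* The hidden coordinates are $(p,y)\in\mathbb R\times\mathbb R^{W_j}$. Set

$$\begin{aligned}
\hat s^{(j)}&=\operatorname{sg}(y/a),\\
X&=p+a^2\langle\hat s^{(j)},\operatorname{cl}(y/a)\rangle,\\
Y_n&=B+p+a^2\langle\Lambda_j(\hat s^{(j-1)}),\operatorname{cl}(y/a)\rangle .
\end{aligned}$$

*Trap link ($j=J+1$).* The hidden coordinates are $(p,q)\in\mathbb R^2$. Set

$$\begin{aligned}
r_n&=\sum_{b\in\{\pm1\}^N}(b_n-\bar b)\,\Psi\Big(\frac8W\langle\hat s^{(J)},\mathcal C(b)\rangle-1\Big),\\
X&=p-\sqrt{1+q^2/\kappa_0^2},\\
Y_n&=B+p+r_nq .
\end{aligned}$$

Using superscripts for the global link index, and with the convention $\Psi(X^0)=1$, define

$$F_n(w)=-\sum_{\ell=1}^M\Psi(X^{\ell-1})\,Y_n^\ell+\sum_{\ell=1}^MP(\|w^\ell\|).\tag{3}$$

Let $F=\frac1N\sum_nF_n$. The penalty $P$ is smooth and nondecreasing, vanishes on $[0,R-1]$, and has slope $C_1+1$ on $[R,\infty)$. Here $C_1$ bounds the gradient of the first sum with respect to any single $w^\ell$. The next step shows that $C_1$ is a constant.

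**Step 4: Regularity and absence of early stationary points.**

**Lemma 3.** *There are constants $R$ and $C_2$, depending only on $\kappa_0$, such that the following hold for all matrices $U^\ell$.*

1. *$\|\nabla^2F_n\|\le C_2$, $\ \|\nabla F_n\|\le C_2\sqrt M$, and $F(0)-\inf F\le C_2M$.*
2. *If $X^M<7$ at $w$, then $\|\nabla F(w)\|\ge1/C_2$.*

*Proof:* Consider one of the expressions $a^2\langle\cdot,\operatorname{cl}(y/a)\rangle$ above. Its absolute value is at most

$$2Ba^2W=2/B\le1.\tag{4}$$

It is $a^2$ times a sum of at most $W$ terms. Each term depends on at most five entries of the vectors $y/a$ and $z/a$, and possibly on the key coordinate $q$. Each such entry occurs in at most two terms. Each term and its first two derivatives in these variables are $O(B)$, with an absolute implied constant.

The gradient in the $y$ and $z$ coordinates therefore has norm $O(Ba\sqrt W)=O(1)$. The corresponding Hessian has entries $O(B)$ and boundedly many nonzero entries per row, so its norm is $O(B)$. The first two derivatives in $q$ are $O(Ba^2W)$, and the vector of mixed derivatives has norm $O(Ba\sqrt W)$.

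Next consider $r_n$. For $b\ne b'$, Lemma 2 gives

$$\langle\hat s^{(J)},\mathcal C(b)+\mathcal C(b')\rangle\le3W/2 .$$

A summand of $r_n$ vanishes unless $\langle\hat s^{(J)},\mathcal C(b)\rangle>7W/8$. Hence at most one summand is nonzero near any point. The function $\langle\operatorname{sg}(y/a),\mathcal C(b)\rangle/W$ has gradient norm $O(1/(a\sqrt W))=O(B)$ and Hessian norm $O(1/(a^2W))=O(B^2)$. Thus $|r_n|\le2$, and its first two derivatives are bounded in terms of $B$ alone. Also, $\sum_nr_n=0$.

We may assume $\vartheta\le\sqrt N$. Since $\|h^\ell\|\le2R$, we have $0\le Y_n^\ell\le2B$. Each summand of the first sum in (3) consequently has bounded value, gradient, and Hessian, and it involves only two consecutive links. The penalties are nonnegative, vanish at the origin, and have bounded gradients and Hessians. This proves part 1 for any fixed $R$.

For part 2, let $\bar Y^\ell=\frac1N\sum_nY_n^\ell$, which equals $B+p$ at a trap link. By the estimates above, the gradients of $X^\ell$ and $\bar Y^\ell$ in the hidden coordinates are bounded by a constant $C_0\ge1+1/\kappa_0$ that is *independent of $R$*. Fix $R=32C_0+1$.

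If some $\|w^\ell\|\ge R$, the penalty gives $\|\nabla F(w)\|\ge1$. Otherwise $\rho$ is the identity near every $w^\ell$. Let $\ell$ be the first link with $X^\ell<7$, so that $\Psi(X^{\ell-1})=1$.

If this link is a trap, put $v=(1,-\operatorname{sgn}(q)/\kappa_0)$. Otherwise let $v$ be the unit vector of its coordinate $p$. In both cases,

$$\|v\|\le C_0,\quad\langle v,h^\ell\rangle\le8,\quad\partial_v\bar Y^\ell=1,\quad\partial_vX^\ell\ge1,\quad\partial_v\bar Y^{\ell+1}=0,$$

where $\bar Y^{M+1}=0$.

Let $g$ be the gradient in $w^\ell$ of the unpenalized part of $F$, and put $\lambda=\Psi'(X^\ell)\bar Y^{\ell+1}\ge0$. Then

$$\langle g,U^\ell v\rangle\le-(1+\lambda),\qquad\|g\|\le2C_0(1+\lambda).$$

If $\|w^\ell\|\le R-1$, the penalty of this link has zero gradient, so $\|\nabla F(w)\|\ge1/C_0$. Otherwise consider the direction

$$u=U^\ell v-\max\{\langle U^\ell v,w^\ell\rangle,0\}\,\frac{w^\ell}{\|w^\ell\|^2}.$$

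Since $\langle u,w^\ell\rangle\le0$, the penalty has nonpositive derivative along $u$. Moreover, $\|u-U^\ell v\|\le8/(R-1)=1/(4C_0)$. Hence $\langle g,u\rangle\le-1/2$ and $\|u\|\le2C_0$, which gives $\|\nabla F(w)\|\ge1/(4C_0)$. ∎

**Step 5: What one coherence block reveals.** Fix separated gain vectors for all blocks. Consider block $k$, with gains $c$ and the associated $c'$, $s$, and $\kappa$. Put $s^{(0)}=s$ and $s^{(j)}=\Lambda_j(s^{(j-1)})$.

To each link $\ell$ of stage $k$ or later, assign a *visible subspace* $V^\ell$ of its hidden coordinates:

- for the key link of stage $k$, the span of $e=(1,1,(c'-\vartheta\mathbf 1)/N,0)$ and $e'=(1,0,0,as)$;
- for circuit link $j$ of stage $k$, the span of $(1,as^{(j)})$;
- for the trap link of stage $k$, the span of $(1,\kappa)$;
- for every link of a later stage, $\{0\}$.

Call $w$ *$k$-safe* if, for all these links, $h^\ell$ differs from its orthogonal projection onto $V^\ell$ by less than $a/10$ in every coordinate. The $k$-safe points form an open set.

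Define a surrogate $\widetilde F_k$ by modifying the faded objective $\frac1N\sum_nc_nF_n$ in two ways. First, in the first sum of (3), delete the summands whose link $\ell$ lies in a later stage. Second, within stage $k$, replace $\hat s^{(j)}$ by $s^{(j)}$, $\operatorname{cl}$ by the identity, and $r_n$ by $s_n-\bar s$.

After these replacements, the faded drives $\frac1N\sum_nc_nY_n$ of the key, circuit, and trap links of stage $k$ are, respectively,

$$\bar c\,(B+\langle e,h^\ell\rangle),\qquad\bar c\,(B+p+a\langle s^{(j)},y\rangle),\qquad\bar c\,(B+p+\kappa q).$$

The gate variables of stage $k$ that still appear are $p+a\langle s^{(j)},y\rangle$ for $0\le j\le J$. Therefore $\widetilde F_k$ depends only on the matrices of earlier stages and on the restrictions $U^\ell|_{V^\ell}$ in stage $k$.

**Lemma 4.** *At every $k$-safe point, the faded objective equals $\widetilde F_k$, and the trap link of stage $k$ has $X<6$.*

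*Proof:* At circuit link $j$ of stage $k$, write the projection as $x(1,as^{(j)})$, where $|x|\le2R$. Each entry of $y/a$ is within $0.1$ of the corresponding entry of $xs^{(j)}$, so the clip acts as the identity. If $p\ge5$, then $x\ge4.9$, and hence $\hat s^{(j)}=s^{(j)}$.

At the key link, write the projection as $\alpha e+\beta e'$. Both $|\alpha|$ and $|\alpha+\beta|$ are at most $2R$. Thus $|\beta|\le4R$, and the clip again acts as the identity. Suppose that $p\ge5$, so that $\alpha+\beta\ge4.9$.

- If $q>1$, then $\alpha\ge0.9$. Separation and $Na\le\gamma$ give $s_nz_n/a\ge0.8$ for all $n$, so $\operatorname{sg}(z/a)=s$.
- If $q<2$, then $\alpha\le2.1$ and $\beta\ge2.8$, so $\operatorname{sg}(y/a)=s$.

The weight $\Psi(q+5)$ is $0$ for $q\le1$ and $1$ for $q\ge2$. Hence $\hat s^{(0)}=s$ in all cases.

Now consider the summand gated by link $j\in\{0,\dots,J\}$ of stage $k$. If that link has $p<5$, then by (4) its gate is zero in both functions. If $p\ge5$, then $\hat s^{(j)}=s^{(j)}$ and the two summands agree. For $j=J$, this uses the fact that $\hat s^{(J)}=\mathcal C(s)$ implies $r_n=s_n-\bar s$. The summand that drives the key link, and all earlier summands, were not modified.

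At the trap link, write the projection as $x(1,\kappa)$. Since $\kappa\ge\kappa_0$ and $a\le1/C_0$,

$$X\le p-\frac{|q|}{\kappa_0}\le x-\frac{\kappa|x|}{\kappa_0}+\frac a{10}\Big(1+\frac1{\kappa_0}\Big)<6 .$$

Every later link has $X\le p+1<6$. All deleted summands therefore vanish. ∎

**Step 6: Every query is safe.** Run the server against the surrogates, using $\widetilde F_k$ in block $k$ and any independent noise. Count its output as one further query in block $K$.

In this run, a query in block $k$ is determined by the server's randomness, the noise, the matrices of earlier stages, and the restrictions $U^\ell|_{V^\ell}$ in stage $k$. Condition on all of these.

For a link of stage $k$ or later, any one coordinate of the residual in the definition of safety equals $\langle U^\ell v,\rho(w^\ell)\rangle$, for a fixed $v\perp V^\ell$ with $\|v\|\le1$. The vector $U^\ell v$ is conditionally uniform on the sphere of radius $\|v\|$ in a subspace of dimension at least $D-2$. By the spherical cap bound, this coordinate reaches $a/10$ in absolute value with probability at most

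$$2\exp\Big(-\frac{(D-2)a^2}{800R^2}\Big).$$

There are at most $3WM(T+1)$ such events. Since $a^2=1/(B^2W)$ and $D\ge CW\log(NT)$, all queries are safe with probability at least $3/4$.

On this event, Lemma 4 shows that the faded objective and the surrogate agree in a neighborhood of each query. By induction over the rounds, the real run coincides with the surrogate run, even if all derivatives are returned. The output is $K$-safe, so it has $X^M<6$. Lemma 3 then gives $\|\nabla F(\widehat w)\|\ge1/C_2$. Together with Lemma 1, this holds with probability at least $1/2$.

**Step 7: Rescaling.** Set

$$f_n(w)=\frac{\Delta}{C_2M}\,F_n\Big(\sqrt{LM/\Delta}\;w\Big).$$

By Lemma 3, these losses satisfy Assumption 1. Step 6 shows that $\|\nabla f(\widehat w)\|^2\ge L\Delta/(C_2^4M)$ with probability at least $1/2$. Since $M\le CK\log N$, some fixed choice of the matrices has expected error at least $L\Delta/(CK\log N)$.

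It remains to prove the bound $L\Delta/(CT)$ when $T<K\log N$. This is the classical chain argument of [13]. Use (3) with $M=T+1$ links, each having a single hidden coordinate $p$, with $X=p$ and $Y_n=B+p$. Lemma 3 applies unchanged.

Answer round $t$ using only the first $t$ summands and the penalties. Query $t$ is then independent of $U^t,\dots,U^M$. By the cap bound, with probability at least $3/4$, every query $t\le T+1$ has $|p|<1$ in all links $\ell\ge t$. The omitted summands then vanish near each query, and the output has $X^M<7$. The same rescaling completes the proof. ∎

### B. Proof of Theorem 2

If $w^+=w-(\nabla f(w)+e)/L$, smoothness gives

$$\|\nabla f(w)\|^2\le2L\big(f(w)-f(w^+)\big)+\|e\|^2.\tag{5}$$

Fix a block with gains $c$, and define the fading error

$$E(w)=\frac1N\sum_n(c_n-1)\nabla f_n(w).$$

Let $w_0,\dots,w_{m-1}$ be the queries of this block, and let $e_j$ be the error of the projected gradient at $w_j$. Let $v_0=w_0,v_1,\dots$ be the iterates of exact gradient descent on $f$ with step size $1/L$.

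The $v_j$ are independent of $c$. Hence $\beta_j=\|E(v_j)\|+\|\xi_j\|/N$ satisfies

$$(\mathbb E\beta_j^2)^{1/2}\le\beta:=(1+\sigma_c)G/\sqrt N .$$

On the event $\bar c\le2$, the map $E$ is $3L$-Lipschitz. The projection cannot increase the distance to $\nabla f(w_j)$. With $\delta_j=L\|w_j-v_j\|$, we obtain on this event

$$\|e_j\|\le\beta_j+3\delta_j,\qquad\delta_{j+1}\le2\delta_j+\|e_j\|\le5\delta_j+\beta_j .$$

Since $\delta_0=0$, Minkowski's inequality gives $\mathbb E[\|e_j\|^2;\,\bar c\le2]\le25^j\beta^2$.

The complementary event has probability at most $\sigma_c^2/N$, and $\|e_j\|\le2G$ always. Thus $\mathbb E\|e_j\|^2\le(25^j+4)\beta^2\le25^m\beta^2$ for $j<m$. Averaging (5) over all $Km$ steps proves the claim. ∎

### C. Proof of Theorem 3

Starting from the origin, run $m$ steps

$$w_{t+1}=w_t-(g_t+\zeta_t)/L,\qquad\zeta_t\sim\mathcal N\Big(0,\frac{G^2}{md}I_d\Big),$$

and output a uniformly chosen query. Let $\mathbf w$ be the trajectory, $\xi$ the thermal noise sequence, and $c_{-n}$ the gains other than $c_n$. Independence of the gains and the noise gives

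$$I(c;\mathbf w)\le\sum_nI(c_n;\mathbf w\mid c_{-n},\xi).$$

By convexity, the $n$-th term is at most the expected relative entropy between the trajectory laws under $c_n$ and under an independent copy $\tilde c_n$. This replacement shifts the mean of each Gaussian update direction by at most $|c_n-\tilde c_n|G/N$. By the chain rule, the term is at most $m^2d\sigma_c^2/N^2$. Therefore $I(c;\mathbf w)\le m^2d\sigma_c^2/N$.

Let $\nu^2$ be a sub-Gaussian variance proxy of the gains, and put $\lambda=N/(4\nu^2G^2)$. For fixed $w$, the matrix $\Sigma=N^{-2}\sum_n\nabla f_n(w)\nabla f_n(w)^\top$ has trace at most $G^2/N$. With an independent $Z\sim\mathcal N(0,I_d)$,

$$\mathbb Ee^{\lambda\|E(w)\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle Z,E(w)\rangle}\le\mathbb Ee^{\lambda\nu^2Z^\top\Sigma Z}\le\sqrt2 .$$

The Donsker–Varadhan inequality now gives $\mathbb E\|E(w_t)\|^2\le(I(c;\mathbf w)+1)/\lambda$. Substituting into (5),

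$$\mathbb E\|\nabla f(\widehat w)\|^2\le\frac{2L\Delta}m+CG^2\Big(\frac1m+\frac1N+\frac{m^2d}{N^2}\Big).$$

Taking $m=\lceil(N^2/d)^{1/3}\rceil$ proves the claim. ∎

### D. Proof of Theorem 4

Let $b_{n,t}$ indicate whether client $n$ transmits in round $t$. After rescaling its received signal, the server has

$$\widehat g_t=\frac1N\sum_n\frac{b_{n,t}c_n}\pi\nabla f_n(w_t)+\frac{\xi_t}{N\sqrt\pi}.$$

It takes $m$ steps of size $1/L$ from the origin and outputs a uniformly chosen query.

Let $S_t$ be the set of clients that transmitted before round $t$. Condition on the past participation, the past noise, and the gains of the clients in $S_t$. This fixes $w_t$, while the other gains keep their original distribution. The conditional bias of $\widehat g_t$ is therefore

$$\frac1N\sum_{n\in S_t}(c_n-1)\nabla f_n(w_t).$$

Since $S_t$ is independent of the gains, the expected squared norm of the bias is at most

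$$G^2\sigma_c^2\,\mathbb E|S_t|^2/N^2\le G^2\sigma_c^2(\pi^2m^2+\pi m/N).$$

The summands of $\widehat g_t$ are conditionally independent. Including the thermal noise, the expected conditional variance is at most $(2+\sigma_c^2)G^2/(\pi N)$. By (5),

$$\mathbb E\|\nabla f(\widehat w)\|^2\le\frac{2L\Delta}m+CG^2\Big(\pi^2m^2+\frac{\pi m}N+\frac1{\pi N}\Big).$$

Taking $\pi=N^{-3/5}$ and $m=\lceil N^{2/5}\rceil$ proves the claim. ∎

### E. Proof of Corollary 2

Use the losses of Appendix A with $K=1$ and $\vartheta=\gamma=\kappa_0=1/2$. Let the population be uniform on $f_1,\dots,f_N$. The empirical risk of $N$ independent draws is $\frac1N\sum_nc_nf_n$, where $c_n$ counts the occurrences of $f_n$.

Here $\bar c=1$ and $|c_n-\vartheta|\ge1/2$ for every $n$. Moreover, $\kappa=1-\bar s$ is twice the fraction of indices that were never drawn. Its mean tends to $2/e>1/2$. By the bounded differences inequality, $c$ is separated with probability at least $3/4$ for large $N$.

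Steps 2 to 7 of Appendix A use no property of the gains other than separation and independence from the matrices $U^\ell$. The claim follows. ∎
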